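# How Much Does the Support Vector Machine Gain over Classifiers That Fit Each Class Separately?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classifiers summarize each class separately and assign a test point to the class whose summary fits it best. Examples include the *mean difference* with any kernel and any robust estimate of center, and the generative classifiers that fit one density per class. This paper determines how much such *class-wise* classifiers lose relative to the *support vector machine* (SVM). On linearly separable data in $\{0,1\}^d$, SVM reaches test error $\varepsilon$ with $(d+1)/\varepsilon$ observations. We prove that, for $2^{-d}\le\varepsilon\le 1/d$, the sample size required by the best class-wise classifier is
$$\exp\Big(\Theta\big(\sqrt{d\log(1/\varepsilon)}\big)\Big).$$
The lower bound assumes nothing about the summaries. It already holds for conjunctions and their negations, which answers a question of Goldberg (2001). We also show that the worst case class-wise error stays bounded away from zero for every polynomial sample size, and that it suffers the curse of dimensionality in $\mathbb R^d$. Finally, a large gap remains when an oracle picks the intercept and the best of nearly exponentially many class-wise classifiers.

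## 1 Introduction

The *support vector machine* (SVM) and the *mean difference* (MD) represent two approaches to classification. SVM looks at both classes together and searches for a boundary between them. MD describes each class on its own and compares the two descriptions only at the test point. The second approach is shared by naive Bayes, quadratic discriminant analysis and robust centroid methods. It is easy to interpret, and a new class can be added without refitting the others.

Carmichael and Marron (2017) showed that the two approaches are closer than they appear. For small values of the tuning parameter, the SVM direction is a difference of cropped class means. They ended by asking how much SVM gains over simpler classifiers, and whether MD combined with kernels, data transformations and robust mean estimation might reach a similar test error.

SVM decides how to crop one class by looking at the other. A robust mean does not. To measure the value of this difference, we allow each class to be processed by an arbitrary algorithm and require only that the algorithm not see the other class. We call the resulting classifiers *class-wise*.

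The setting is the simplest one for SVM: two linearly separable classes with no label noise. With $n$ observations in dimension $d$, SVM has expected test error at most $(d+1)/(n+1)$. We prove the following worst case results for class-wise classifiers.

1. For binary features, the optimal sample size for error $\varepsilon\in[2^{-d},1/d]$ is $\exp(\Theta(\sqrt{d\log(1/\varepsilon)}))$ (Theorem 3).
2. With $n=d^s$ observations, the error is at least a constant times $1/s$ (Theorem 4).
3. For real features, the error is at least $n^{-2/(d-7)}/(32d)$ (Theorem 5).
4. The error remains at least a constant times $1/\log n$ if an oracle chooses the intercept and the best of $\exp(cd/\log^6 n)$ class-wise classifiers (Theorem 12).

### 1.1 Motivating Example

The following informal example contains the main idea. Arrange topics in a binary tree and give each topic a keyword, drawn at random from a large vocabulary. A document on topic $v$ is produced by walking down the tree at random from $v$ and recording the first $L$ keywords met, including that of $v$, as an unordered set.

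Let one class be a topic $v$ and let the other be one of its children $v'$. The keyword of $v$ separates the classes, so the problem is easy for SVM. However, half of the documents on $v$ pass through $v'$. An observer who has seen only documents on $v'$ finds these perfectly typical, because the keyword of $v$ looks like one more rare word from far down the tree. To classify such a document correctly, the parent must give it a higher score than the child does.

The difficulty is that a class cannot tell whether it is the parent or the child. The child $v'$ must also be prepared to outscore its own child, and so on down the path. A sample of size $n$ reveals only about the first $\log_2 n$ steps of the path behind a given document. If $L$ is somewhat larger than this, the two samples look the same when the path is closed up into a cycle of length $L$. Scores cannot decrease all the way around a cycle, so one of the $L$ comparisons is wrong. This gives an error of order $1/\log n$.

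### 1.2 Related Literature

Efron (1975) and Ng and Jordan (2002) compare particular generative models with their discriminative counterparts. Robust class-wise rules include the median classifiers of Hall, Titterington and Xue (2009) and the maximum depth classifiers of Ghosh and Chaudhuri (2005). Our lower bounds apply to all class-wise rules at once.

The class-wise model is due to Goldberg (2001, 2006). He gave algorithms for several problems, including linear separators in the plane, parities, and conjunctions under product distributions. His main open problem was whether conjunctions, or any other concept class, separate this model from ordinary distribution-free learning.

The closest lower bounds are those of Long and Servedio (2006) and Long, Servedio and Simon (2007). They give a problem that a discriminative algorithm solves and no generative algorithm does. Their problem is a specially constructed family of pairs of distributions, solved by an algorithm designed for it. Theorem 3 concerns a standard concept class and a standard algorithm, and it comes with a matching upper bound. We know of no earlier superpolynomial lower bound or subexponential upper bound for linear separators on $\{0,1\}^d$ in the class-wise model.

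Lower bounds for kernel methods (Ben-David, Eiron and Simon, 2002; Kamath, Montasser and Srebro, 2020) concern targets that have no good linear representation, whereas our targets are linear. Dagan and Feldman (2020) prove exponential lower bounds for learning linear separators from non-adaptive statistical queries. Those bounds apply to methods based on approximate means of fixed features. They do not cover estimators that adapt to the sample from their own class.

Several of our tools are borrowed. One of our encodings is a Bloom filter (Bloom, 1970). The graphs used for Theorem 4 follow Margulis (1982), and the use of expanders to obtain digraphs that are far from acyclic but have no short cycles appears in Seymour (1995). The counting step in Section 4 is a relative of the halving argument (Littlestone, 1988). The appendix uses the conditioning method from proofs of parallel repetition (Raz, 1998; Holenstein, 2009).

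## 2 Setup and Notation

We observe $n$ independent pairs $(\mathbf x_i,y_i)$ with $\mathbf x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. Let $S_+$ and $S_-$ be the lists of inputs in the two classes. A distribution is *separable* if there are $\mathbf w$ and $b$ with $y(\mathbf w^T\mathbf x+b)>0$ almost surely. All distributions constructed below have finite support.

The *test error* is the probability of misclassifying a new observation. The *expected test error* also averages over the training set and any randomization. Logarithms are natural unless a base is shown. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants.

### 2.1 Mean Difference and Class-wise Classifiers

**Definition 1.** A *class-wise classifier* computes a real valued score function $g_+$ from $S_+$ and a real valued score function $g_-$ from $S_-$. It predicts $+1$ at $\mathbf x$ if $g_+(\mathbf x)>g_-(\mathbf x)$, and $-1$ otherwise. The two computations may use different algorithms, may depend on $n$, and may share a random seed.

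For a feature map $\Phi$ and any estimate of center $\mathbf m$ in the feature space, the scores
$$g_\pm(\mathbf x)=-\|\Phi(\mathbf x)-\mathbf m(S_\pm)\|^2$$
give the kernel MD and its robust versions. For any density estimates $\hat p_\pm$ fitted to $S_\pm$, the scores $|S_\pm|\,\hat p_\pm(\mathbf x)$ give the generative classifier. Nearest neighbor, nearest convex hull and maximum depth rules are also class-wise. Fisher linear discrimination is not, because it uses a pooled covariance matrix.

### 2.2 Support Vector Machine

Hard margin SVM minimizes $\|\mathbf w\|^2$ subject to $y_i(\mathbf w^T\mathbf x_i+b)\ge1$ for all $i$. If only one class is observed, it predicts that class. The following bound is classical (Vapnik and Chervonenkis, 1974; see also Bousquet et al., 2020).

**Proposition 2.** *On every separable distribution in $\mathbb R^d$, hard margin SVM has expected test error at most $(d+1)/(n+1)$.*

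**Proof.** Fit SVM to $n+1$ points. If they have the same label, there are no leave-one-out errors. Otherwise the KKT conditions express $(\mathbf w,0)$ as a nonnegative combination of the vectors $y_i(\mathbf x_i,1)$ whose constraints are active. By Carathéodory's theorem, $d+1$ of them suffice. Deleting any other point leaves the solution unchanged, so there are at most $d+1$ leave-one-out errors. Exchangeability gives the claim. ∎

Let $D$ be the largest distance between points of opposite classes, and let $G$ be the distance between the two convex hulls. Soft margin SVM equals hard margin SVM when its tuning parameter satisfies $C>2/G^2$ (Carmichael and Marron, 2017). The distributions in the lower bounds of Theorems 3 and 4 have $G\ge d^{-1/2}$, so any $C>2d$ suffices there.

## 3 Sample Size for Class-wise Classifiers

This section states the main results, introduces the two ingredients of the construction, and then proves the lower bounds.

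### 3.1 Main Results

Let $n_{\rm cw}(d,\varepsilon)$ be the smallest $n$ for which some class-wise classifier has expected test error at most $\varepsilon$ on every separable distribution on $\{0,1\}^d$. A *conjunction* is a set of the form $\{\mathbf x\in\{0,1\}^d: x_i=1\text{ for all }i\in A\}$.

**Theorem 3.** *For all sufficiently large $d$ and all $2^{-d}\le\varepsilon\le1/d$,*
$$\exp\Big(c_1\sqrt{d\log(1/\varepsilon)}\Big)\le n_{\rm cw}(d,\varepsilon)\le\exp\Big(c_2\sqrt{d\log(1/\varepsilon)}\Big).$$
*The lower bound holds even if one of the two classes is known to be defined by a conjunction.*

A learner in Goldberg's model that uses $m$ observations from each class gives a class-wise classifier with error $O(\varepsilon)$ and $n=O(m/\varepsilon)$: a class with fewer than $m$ observations concedes every point. In his model both classes run the same algorithm without being told their labels, so it does not matter which class is the conjunction. Theorem 3 therefore shows that conjunctions cannot be learned there from polynomially many observations.

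The next result shows that the gap does not depend on asking for very small error.

**Theorem 4.** *Let $d$ be sufficiently large and $d\le n\le\exp(d^{1/4})$. Every class-wise classifier has expected test error at least*
$$c\,\frac{\log d}{\log n}$$
*on some distribution on $\{0,1\}^d$ in which one class is defined by a conjunction.*

The last result of this section concerns real features and dimension-free margin conditions.

**Theorem 5.** *Fix a class-wise classifier and $n\ge2$.*

*(a) For every $d\ge8$ there is a separable distribution on $\mathbb R^d$ on which its expected test error is at least $n^{-2/(d-7)}/(32d)$.*

*(b) In sufficiently high dimension there is a distribution on binary vectors, with the label determined by one coordinate and with $D^2/G^2=O(\log n)$, on which its expected test error is at least $c/\log n$.*

### 3.2 Keyword Codes and Signed Digraphs

The first ingredient turns a set of words into a vector so that the presence of a word can be tested linearly.

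**Definition 6.** A *keyword code* for $M$ words consists of a distribution on a finite set of words, a symmetric map $X(w_1,\dots,w_M)\in\mathbb R^d$, and a halfspace $H_w$ for each word $w$, such that $X(w_1,\dots,w_M)\in H_{w_i}$ for every $i$. The whole space counts as a halfspace. The *false positive rate* of the code is
$$\varphi=\mathbb P\big(X(W_1,\dots,W_M)\in H_{W_0}\big),$$
where $W_0,\dots,W_M$ are independent words.

**Lemma 7.** *For $M\ge2$ and all $d,q\ge1$ there are keyword codes*

*(i) in $\{0,1\}^d$, with conjunctions as halfspaces and $\varphi\le e^{-d/(4M)}$;*

*(ii) in $\mathbb R^{2M}$, with $\varphi\le M/q$;*

*(iii) in $\{0,1\}^q$, with $H_w=\{x_w\ge1\}$, at most $M$ nonzero coordinates per vector, and $\varphi\le M/q$.*

**Proof.** For (i), a word is a subset of $\{1,\dots,d\}$ that contains each element independently with probability $1/M$. Let $X$ be the indicator vector of the union of the words, and let $H_w=\{\sum_{i\in w}x_i\ge|w|\}$. Independently for each coordinate, the probability of lying in $W_0$ and in no other word is $M^{-1}(1-1/M)^M\ge1/(4M)$. One such coordinate prevents a false positive.

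For (ii) and (iii), words are uniform on $\{1,\dots,q\}$. In (iii), $X$ is the indicator vector of the set of words. In (ii), $X$ lists the $2M$ non-leading coefficients of $p(t)=\prod_i(t-w_i)^2$, and $H_w=\{p(w)\le1/2\}$. In both cases a false positive requires $W_0\in\{W_1,\dots,W_M\}$. ∎

The second ingredient generalizes the cycle of Section 1.1.

**Definition 8.** A *signed digraph* $\Gamma$ is a finite digraph with vertex signs $\chi(v)\in\{\pm1\}$ such that every arc joins vertices of opposite signs. It is *$k$-free* if, from each vertex, distinct directed walks of length at most $k$ have distinct endpoints. Walks of length zero are included. Let $\beta(\Gamma)$ be the minimum, over all linear orders of the vertices, of the fraction of arcs $v\to v'$ with $v$ below $v'$.

For example, a directed cycle of even length $L$ is $(L-1)$-free and has $\beta=1/L$.

### 3.3 Proofs for the Lower Bounds

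**Lemma 9.** *Let $\Gamma$ be a $k$-free signed digraph on $M$ vertices, with $k\ge2$. Fix a keyword code for $M$ words and an integer $\Delta\ge2$. Every class-wise classifier has expected test error at least*
$$\frac1{2\Delta}\Big(\beta(\Gamma)-nM\Delta^{1-k}-n\varphi\Big)$$
*on some separable distribution on the range of the code, in which one class is defined by a halfspace $H_w$.*

**Proof.** We construct a random distribution and bound the average error.

*Construction.* An *address* is a directed walk of length at most $k$ with a *coin* in $\mathbb Z_\Delta$ attached to each vertex except the last. To *reduce* an address, delete its first vertex repeatedly, for as long as that vertex carries the coin $0$. A *dictionary* assigns independent random words to the reduced addresses. Write $W(u)$ for the word at the address consisting of the single vertex $u$.

Say that $u$ is *near* $v$ if a walk of length at most $k-1$ leads from $v$ to $u$. This walk is unique. Given the dictionary, a *document from $v$* is generated as follows.

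1. Draw an independent uniform coin for every vertex of $\Gamma$.
2. For each $u$ near $v$, attach these coins to the walk from $v$ to $u$, reduce the address, and look up its word.
3. For each $u$ not near $v$, draw a fresh independent word.
4. Apply $X$ to the resulting $M$ words.

Choose a uniform arc $v\to v'$. An input is a document from $v$ or from $v'$, with probability $1/2$ each. Its label is $\chi(v)$ if it lies in $H_{W(v)}$, and $\chi(v')$ otherwise. For every arc and dictionary this is a separable distribution of the required kind.

*Step 1: labels.* Every document from $v$ uses the word $W(v)$, so it has label $\chi(v)$. The vertex $v$ is not near $v'$, since otherwise there would be a closed walk from $v$ of length between $1$ and $k$. Hence $W(v)$ and the $M$ words of a document from $v'$ are independent. Except with probability at most $n\varphi$, every training label therefore equals the sign of the vertex that produced the document. From now on we use these signs as the training labels.

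*Step 2: a common test point.* Call the test point *contested* if it comes from $v$ and its coin at $v$ is $0$. This event has probability $1/(2\Delta)$ and is independent of the arc, the dictionary and the training set. Condition on it, and define
$$\mathbf x^*=X\big(W(u):u\in\Gamma\big).$$
We claim that replacing the test point by $\mathbf x^*$, still with label $\chi(v)$, changes its joint law with the training set by at most $nM\Delta^{1-k}$ in total variation.

Fix the arc. Because $\Gamma$ is $k$-free, an address starting at $v$ can be recovered from its reduction: the endpoint determines the walk, and the deleted coins are zeros. The addresses starting at $v$ therefore carry independent words. An address used by a document from $v'$ has the same reduction as the address obtained by prefixing $v$ with coin $0$. So we may index all dictionary words used by either class by addresses starting at $v$.

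Let $\boldsymbol\sigma$ be the coin vector of the test point. Subtract $\boldsymbol\sigma$ from the coin vector of every document, and shift the indices of the dictionary in the same way. Since $\sigma_v=0$, the prefixed coin of each document from $v'$ stays $0$, and all documents are unchanged. The shifted training coins are still independent and uniform, and the shifted words are still independent with the same law. We may thus assume $\boldsymbol\sigma=\mathbf 0$.

The test point now uses $W(u)$ for $u$ near $v$, and fresh words for all other $u$. Condition on the training coins. If no training document looks up a word $W(u)$ with $u$ not near $v$, then these unused dictionary words can serve as the fresh words, and the test point becomes $\mathbf x^*$.

Only a document from $v'$ can look up such a word. It must do so along a walk of length exactly $k-1$ whose $k-1$ coins are all zero. A union bound over documents and vertices proves the claim.

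*Step 3: ordering the vertices.* The point $\mathbf x^*$ does not depend on the arc, so we can run the experiments for all arcs together. Draw one dictionary, one seed for the classifier, and one sequence of independent uniform labels $y_1,\dots,y_n$. For each vertex $u$, let $S(u)$ contain one independent document from $u$ for each $i$ with $y_i=\chi(u)$. For every arc $v\to v'$, the triple $(S(v),S(v'),\mathbf x^*)$ has the law obtained in Step 2.

Let $f(u)$ be the score at $\mathbf x^*$ that the algorithm for class $\chi(u)$ computes from $S(u)$. This number is well defined because the classifier is class-wise. Order the vertices by $f$, placing negative vertices above positive ones in case of ties. On the arc $v\to v'$, the classifier predicts $\chi(v)$ exactly when $v$ is above $v'$. It is therefore wrong on at least a fraction $\beta(\Gamma)$ of the arcs.

Subtracting the errors from Steps 1 and 2 and multiplying by $1/(2\Delta)$ gives the bound on average over arcs and dictionaries. Some arc and dictionary attain it. ∎

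Applying Lemma 9 to a directed cycle gives the following.

**Corollary 10.** *Let $L\ge4$ be even, let $\Delta\ge2$, and fix a keyword code for $L$ words. If*
$$4L^2n\le\min\{\Delta^{L-2},\,1/\varphi\},$$
*then the error in Lemma 9 is at least $1/(4\Delta L)$.*

**Proof of the lower bound in Theorem 3.** Put $\lambda=\log(1/\varepsilon)$, so that $\log d\le\lambda\le d$. Choose an even $L$ with $4\sqrt{d/\lambda}\le L\le6\sqrt{d/\lambda}$, let $\Delta=\lceil\varepsilon^{-1/4}\rceil$, and use code (i). Then
$$\Delta^{L-2}\ge e^{\lambda L/8}\ge e^{\sqrt{d\lambda}/2},\qquad 1/\varphi\ge e^{\sqrt{d\lambda}/24},\qquad 4L^2\le144d.$$
For large $d$, Corollary 10 applies to every $n\le e^{\sqrt{d\lambda}/25}$. Since $d\le1/\varepsilon$, we also have $4\Delta L\le48\varepsilon^{-3/4}<1/\varepsilon$ for large $d$. The error thus exceeds $\varepsilon$. ∎

**Proof of Theorem 4.** For a prime $p$, consider the Cayley digraph of $\mathrm{SL}_2(\mathbb F_p)$ with generators
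$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
It has $N=p(p^2-1)$ vertices. Over the integers these matrices generate a free monoid, and a product of at most $r$ of them has entries between $0$ and $2^r$. Hence, if $2^r<p$, distinct walks of length at most $r$ from a vertex have distinct endpoints.

By Selberg's theorem the underlying graphs form an expander family (Lubotzky, 1994, Section 4.4). In particular, there is $c_0>0$, independent of $p$, such that at least $c_0N$ arcs cross any division of the vertices into two halves. Every vertex has in-degree and out-degree two, so equally many arcs cross in each direction. Taking the lower and upper halves of a linear order shows that at least a fraction $c_0/4$ of all arcs point upward.

Replace each arc by a directed path of even length $s$, and alternate signs along each path, with the original vertices positive. The resulting signed digraph $\Gamma$ has $M\le2sp^3$ vertices. A path whose start is below its end contains an upward arc, so $\beta(\Gamma)\ge c_0/(4s)$.

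Moreover, $\Gamma$ is $rs$-free. Suppose two distinct walks of length at most $rs$ have the same start and the same end. Extend both by the fewer than $s$ forced steps needed to reach an original vertex, and delete the forced initial steps that precede the first original vertex. This gives two distinct walks of length at most $r$ in the Cayley digraph with the same start and end, which is impossible.

Now choose $p\in[d^{1/8},2d^{1/8}]$. Let $r$ be the largest integer with $2^r<p$, and let $s$ be the smallest even integer with $k:=rs\ge4\log_2n$. Then $s=O(\log n/\log d)$ and $M=O(d^{5/8})$. Use code (i) and $\Delta=2$. For large $d$,
$$nM2^{1-k}\le2n^{-2}\le\beta(\Gamma)/4,\qquad n\varphi\le\exp\big(d^{1/4}-c\,d^{3/8}\big)\le\beta(\Gamma)/4.$$
Lemma 9 gives error at least $\beta(\Gamma)/8\ge c_0/(32s)$. ∎

**Proof of Theorem 5.** For (a), take $L=2\lfloor d/4\rfloor$ and code (ii) with $q$ sufficiently large, padding with zero coordinates. Let
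$$\Delta=\big\lceil(4L^2n)^{1/(L-2)}\big\rceil\le16\,n^{1/(L-2)}.$$
Corollary 10 gives the claim, because $L\le d/2$ and $L-2\ge(d-7)/2$.

For (b), take $\Delta=2$, code (iii) with $q$ sufficiently large, and the smallest even $L\ge4$ with $4L^2n\le2^{L-2}$. Then $L=O(\log n)$, $D^2\le2L$ and $G\ge1$, and Corollary 10 applies. ∎

## 4 A Class-wise Classifier That Matches the Lower Bound

This section proves the upper bound in Theorem 3. The argument does not use linearity, so we state it for a general family of targets. We make no claim about computational efficiency.

**Theorem 11.** *Let $\mathcal X$ be a set of $N\ge2$ points, and let $\mathcal H$ be a family of subsets of $\mathcal X$ that contains $\emptyset$ and is closed under complements. Let $0<\varepsilon<1$ and*
$$n\ge c\,\varepsilon^{-3}\,\log|\mathcal H|\,\log(4N/\varepsilon)\,\exp\Big(2\sqrt{\log N\,\log(4/\varepsilon)}\Big),$$
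*where $c$ is a sufficiently large absolute constant. Some class-wise classifier has expected test error at most $\varepsilon$ on every distribution whose positive class is defined by a member of $\mathcal H$.*

For halfspaces on $\{0,1\}^d$ we have $N=2^d$, and Sauer's lemma gives $|\mathcal H|\le2^{(d+1)^2}$. When $2^{-d}\le\varepsilon\le1/d$, both $\log d$ and $\log(1/\varepsilon)$ are at most $\sqrt{d\log(1/\varepsilon)}$. Theorem 11 therefore completes the proof of Theorem 3.

### 4.1 Repeated Cropping

Put
$$\delta=\frac\varepsilon4,\qquad\alpha=\sqrt{\frac{\log N}{\log(1/\delta)}},\qquad Z=N^{1/\alpha}=\delta^{-\alpha},\qquad\eta=\frac1{2Z}.$$
A *cell* is a nonempty intersection $K$ of members of $\mathcal H$. Let $t(K)$ be the least number of members needed, with $t(\mathcal X)=0$. The *mass* $\mu$ of a collection of training points is their number, with multiplicity, divided by $n$.

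Each class runs the following procedure on its own sample.

1. Let $U$ be the collection of its points that have not been removed. Stop if $\mu(U)<\delta$.
2. Select a cell $K$ that maximizes the *merit*
$$\mu(K\cap U)^\alpha\,\frac{e^{-\eta t(K)}}{|K|}.$$
3. Record $K$, its merit, and $\mu_K:=\mu(K\cap U)$. Remove the points of $K$ from $U$ and repeat.

The score of $\mathbf x$ is the largest recorded merit among the selected cells that contain $\mathbf x$. It is $0$ if there is no such cell.

The merit has two effects. A selected cell has very little volume on the wrong side of the true boundary, since otherwise it would pay to crop the cell further. If the other class has appreciable mass in that small piece, it earns a higher merit there.

### 4.2 Proof for the Upper Bound

**Proof of Theorem 11.** *Training error.* Let $H\in\mathcal H$ be the positive region. Consider a cell $K$ selected by the negative class. The cell $K\setminus H$ contains the same negative points and has $t(K\setminus H)\le t(K)+1$. Since $K$ maximized the merit, $|K\setminus H|\ge e^{-\eta}|K|$. Therefore
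$$e^{\eta}\,|K\cap H|\le(e^\eta-1)|K|\le2\eta|K|=\delta^\alpha|K|.\tag{1}$$

Let $E_K$ be the collection of positive training points in $K$ whose score $g_+$ is nonzero and at most the recorded merit of $K$. We claim that
$$\mu(E_K)\le\delta\mu_K.\tag{2}$$
Suppose $E_K$ is nonempty, and consider the first step at which the positive class removes one of its points. At that step all of $E_K$ is still present. By (1), the candidate cell $K\cap H$ has merit at least
$$\mu(E_K)^\alpha\,\frac{e^{-\eta(t(K)+1)}}{|K\cap H|}\ \ge\ \Big(\frac{\mu(E_K)}{\delta}\Big)^{\alpha}\,\frac{e^{-\eta t(K)}}{|K|}.$$
The cell actually selected has at least this merit. It contains a point of $E_K$, so its merit is also at most $\mu_K^\alpha e^{-\eta t(K)}/|K|$. This proves (2). The same argument applies with the classes exchanged.

A misclassified training point either has score zero from its own class, or belongs to $E_K$ for a cell $K$ selected by the other class. The points of the first kind have total mass less than $2\delta$. The numbers $\mu_K$ sum to at most one over both classes, so by (2) the points of the second kind have total mass at most $\delta$. The training error is at most $3\delta$.

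*Test error.* The cell $\mathcal X$ is always a candidate, so every selected cell has merit at least $\delta^\alpha/N$. It follows that
$$\mu_K\ge\delta/Z,\qquad t(K)\le t_0:=2Z\log(NZ).$$
The two classes together select at most $Z/\delta$ cells.

Sort the selected cells by decreasing merit, with negative cells first in case of ties. The classifier returns the class of the first cell containing $\mathbf x$, and $-1$ if there is none. It therefore belongs to a fixed family $\mathcal F$ of decision lists with
$$\log|\mathcal F|\le\frac Z\delta\big(t_0\log|\mathcal H|+\log2\big)=O\Big(\frac{Z^2}\delta\,\log\frac N\delta\,\log|\mathcal H|\Big).$$
By Hoeffding's maximal inequality, the expected difference between test and training error is at most $\sqrt{\log|\mathcal F|/(2n)}$. For the stated $n$ this is at most $\delta$, so the expected test error is at most $4\delta=\varepsilon$. ∎

## 5 Summary of Regimes

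The table lists the smallest worst case error achievable by a class-wise classifier on separable data, for large $d$. In every row SVM has error at most $(d+1)/(n+1)$.

| Inputs | Sample size | Class-wise error |
|---|---|---|
| $\{0,1\}^d$ | $n=d^s$, with $s\ge1$ fixed | at least $c/s$ |
| $\{0,1\}^d$ | $2\le n\le e^{c_3\sqrt d}$ | at least $c/\log n$ |
| $\{0,1\}^d$ | $c_4\sqrt{d\log d}\le\log n\le c_5d$ | $\exp\big(-\Theta(\log^2n/d)\big)$ |
| $\mathbb R^d$ | every $n\ge2$ | at least $n^{-2/(d-7)}/(32d)$ |

The second row is Corollary 10 with code (i), $\Delta=2$ and $L$ of order $\log n$. The third row inverts the bounds proved for Theorem 3.

The last two rows show that numerical precision matters for class-wise classifiers. Error $d^{-2}$ can be reached with $\exp(O(\sqrt{d\log d}))$ observations when the features are binary. It requires $\exp(\Omega(d\log d))$ observations when they are real. The bound for SVM is the same in both cases.

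## 6 Applications to Tuning

In practice the two classes are not kept completely apart. The analyst uses both of them to choose a kernel, a transformation or an amount of trimming, usually by cross-validation, and may also adjust the intercept. This matters for the example of Section 1.1, which becomes easy once each class is told whether it is the parent.

The next theorem shows that tuning does not close the gap in general. Given a list of class-wise classifiers with scores $g^{(m)}_\pm$, let $\mathrm{err}(m,b)$ be the test error of the rule that predicts $+1$ when $g_+^{(m)}(\mathbf x)-g_-^{(m)}(\mathbf x)+b>0$.

**Theorem 12.** *Let $n$ be sufficiently large and $c_6\log^7n\le d\le n$. For every list of at most $\exp(c_7d/\log^6n)$ class-wise classifiers there is a separable distribution on $\{0,1\}^d$ such that*
$$\mathbb E\Big[\min_m\ \min_{b\in\mathbb R}\ \mathrm{err}(m,b)\Big]\ge\frac c{\log n}.$$

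The minimum is inside the expectation, so the bound covers every way of selecting from the list, including one that knows the true test errors. For example, when $n=d^2$ the error of SVM is $O(n^{-1/2})$, while the best of $\exp(n^{0.49})$ class-wise classifiers, with its best intercept, has error at least $c/\log n$. The proof is in the appendix.

## 7 Discussion

### 7.1 SVM and Robust Mean Differences

Our results answer the worst case form of the question of Carmichael and Marron (2017) for kernels, robust means, and transformations that are fixed or fitted within a class. No combination of these matches SVM, even with polynomially more data. The obstruction is not the choice of estimator, since the lower bounds allow any estimator. It is that two separately computed scores can only be compared along a linear order.

Transformations fitted to the pooled sample, such as pooled whitening, are covered only when they are chosen from a list as in Theorem 12. Some restriction of this kind is necessary. An arbitrary algorithm that sees both its own class and the pooled sample can recover the other class and run SVM.

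These are worst case statements. They are consistent with generative classifiers doing well when their models are nearly correct.

### 7.2 Open Questions

For a small fixed $\varepsilon$ and large $d$, our bounds place $n_{\rm cw}(d,\varepsilon)$ between $d^{c/\varepsilon}$ and $\exp(O(\sqrt d))$. We do not know whether it is polynomial in $d$. We also have no upper bound matching Theorem 5(a), because the procedure of Section 4 uses the finiteness of the domain.

## Appendix A. Proof of Theorem 12

We combine many independent copies of the cycle construction. The main step is to show that any one classifier is very unlikely to do well on nearly all of the copies.

Fix a signed directed cycle of even length $L\ge4$, and draw $B$ independent uniform arcs $e_1,\dots,e_B$. Let $\mathbf v^+$ and $\mathbf v^-$ be the vectors of their positive and negative endpoints. Together these determine the arcs.

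A *strategy* is a collection of real functions $f_j^\pm$, for $1\le j\le B$. In copy $j$ it predicts $+1$ if $f_j^+(\mathbf v^+)>f_j^-(\mathbf v^-)$, and $-1$ otherwise. It *loses* copy $j$ if the prediction differs from the sign of the tail of $e_j$. Let $\ell$ be the fraction of copies lost. A *rectangle* is an event of the form $\{\mathbf v^+\in\mathcal A^+,\ \mathbf v^-\in\mathcal A^-\}$. Put $\tau=B/(128L^2)$.

**Lemma 13.** *If $R$ is a rectangle with $\mathbb P(R)\ge e^{-\tau}$, then every strategy satisfies $\mathbb E[\ell\mid R]\ge3/(4L)$.*

**Proof.** Let $T_j$ be a uniformly chosen endpoint of $e_j$, independently over $j$, and let $\mathbb Q=\mathbb P(\,\cdot\mid R)$. The Kullback–Leibler divergence of $\mathbb Q$ from $\mathbb P$ is at most $\tau$. Under $\mathbb P$ and given $\mathbf T=(T_j)$, the arcs are independent, and $e_j$ is uniform on the two arcs at $T_j$. The chain rule and superadditivity of divergence from a product measure give
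$$\sum_{j=1}^B\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(e_j\mid\mathbf T)\,\big\|\,\mathbb P(e_j\mid T_j)\big)\le\tau.\tag{3}$$

Write $\mathbf T_{-j}$ for $\mathbf T$ without its $j$th entry, and let $p_j(e)=\mathbb Q(e_j=e\mid\mathbf T_{-j})$. Let $V_j$ be the sum of $|p_j(e)-p_j(e')|$ over the $L$ pairs of consecutive arcs.

Given $\mathbf T_{-j}$, the variable $T_j$ equals the common vertex of $e$ and $e'$ with $\mathbb Q$-probability $(p_j(e)+p_j(e'))/2$. In that case the two laws in the $j$th term of (3) are at total variation distance
$$\frac{|p_j(e)-p_j(e')|}{2\,(p_j(e)+p_j(e'))}.$$
The average distance is thus $V_j/4$. By Pinsker's and Jensen's inequalities,
$$\frac1B\sum_j\mathbb E_{\mathbb Q}V_j\le4\sqrt{\frac{\tau}{2B}}=\frac1{4L}.\tag{4}$$

Now fix $j$ and $\mathbf T_{-j}$, and suppose that $p_j(e)>0$ for every arc $e$. Given also $e_j$, the vectors $\mathbf v^+$ and $\mathbf v^-$ are independent under $\mathbb P$, because in every other copy one endpoint is already known. The law of each vector depends on $e_j$ only through the endpoint of its own sign. Both properties survive conditioning on a rectangle.

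We can therefore draw, independently for each vertex $v$ of the cycle, a score from the conditional law of $f_j^{\chi(v)}(\mathbf v^{\chi(v)})$ given that $v$ is an endpoint of $e_j$. This reproduces the correct joint law on every arc. Any assignment of scores to the vertices loses on some arc. Hence the conditional probabilities of losing copy $j$, summed over the $L$ values of $e_j$, total at least one. It follows that
$$\mathbb Q(\text{copy }j\text{ is lost}\mid\mathbf T_{-j})\ge\min_ep_j(e)\ge\frac1L-V_j.$$
These inequalities also hold when some $p_j(e)$ is zero. Averaging and using (4) proves the lemma. ∎

**Lemma 14.** *Every strategy satisfies*
$$\mathbb P\Big(\ell\le\frac1{8L}\Big)\le4L\exp\Big(-\frac{c\,B}{L^3\log(BL)}\Big).$$

**Proof.** We use the following result of Nisan (1993). Two parties with shared randomness, each holding an $m$-bit integer, can decide whether the first exceeds the second, with error probability at most $\gamma$, by exchanging $O(\log m+\log(1/\gamma))$ bits.

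Give $\mathbf v^+$ to one party and $\mathbf v^-$ to the other. In a *test*, they choose a shared uniform index $j$, exchange the endpoints of $e_j$, and compare $f_j^+$ with $f_j^-$ with error probability at most $1/(8L)$. The test passes if the outcome says that copy $j$ is not lost.

The two functions take at most $2L^B$ values in total, which may be replaced by their ranks. A test therefore uses at most $h=O(\log(BL))$ bits, where $h\ge1$. Given the arcs, its probability of passing is within $1/(8L)$ of $1-\ell$.

Run $r=\lfloor\tau/(2h)\rfloor$ tests with independent shared randomness. Let $\pi_i$ be the probability that the first $i$ tests pass. For fixed values of their shared randomness, this event is a disjoint union of at most $2^{ih}\le e^{\tau/2}$ rectangles, one for each transcript.

The rectangles of probability below $e^{-\tau}$ have total probability at most $e^{-\tau/2}$. On each of the others, Lemma 13 shows that the next test passes with probability at most $1-1/(2L)$. Thus
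$$\pi_{i+1}\le\Big(1-\frac1{2L}\Big)\pi_i+e^{-\tau/2}.$$
Since $e^{-\tau/2}\le e^{-r}\le(1-1/(2L))^r$, we obtain
$$\pi_r\le\Big(1-\frac1{2L}\Big)^r+2Le^{-\tau/2}\le3L\Big(1-\frac1{2L}\Big)^r.$$
On the other hand, $\pi_r\ge\mathbb P(\ell\le1/(8L))\,(1-1/(4L))^r$. Dividing gives $\mathbb P(\ell\le1/(8L))\le3Le^{-r/(4L)}$, which implies the lemma. ∎

**Proof of Theorem 12.** *Construction.* Let $L$ be the smallest even integer with $L\ge2\log_2n$. Use the cycle construction of Lemma 9 with $\Delta=2$ and code (i) in dimension $4L^2$, so that $\varphi\le e^{-L}$.

Take $B=\lfloor d/(4L^2+1)\rfloor$ copies, with independent arcs and dictionaries. Give each copy its own block of $4L^2$ coordinates and one indicator coordinate. An observation chooses a uniform copy, sets that copy's indicator to one, places a labeled document in its block, and is zero elsewhere. The resulting distribution is separable, because the weights on the indicators give each copy its own intercept.

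Draw one contested test point $\mathbf x_j$ from each copy $j$. Within a copy, contested points have probability $1/4$. For any rule chosen from the training set and the distribution, the test error is therefore at least $1/4$ of the expected fraction of $\mathbf x_1,\dots,\mathbf x_B$ that it misclassifies. Let $F$ be the smallest such fraction over all $m$ and $b$. It suffices to prove that
$$\mathbb P\big(F>1/(8L)\big)\ge1/2.\tag{5}$$

*Reduction to strategies.* Condition on the copy chosen by each training point, and apply Steps 1 and 2 of Lemma 9 in every copy. The errors in those steps are linear in the number of training points. The joint law of the training set and the labeled test points therefore changes by at most
$$n\big(L2^{2-L}+\varphi\big)\le1/4$$
in total variation, for large $n$.

Now couple all arcs in each copy as in Step 3, and condition on everything except $e_1,\dots,e_B$. The test points are then fixed. The positive training sample is a function of $\mathbf v^+$, and the negative training sample is a function of $\mathbf v^-$.

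Fix a classifier from the list and put $s=g_+-g_-$. For any intercept, the set of test points predicted positive is either all of them, or $\{\mathbf x_j:s(\mathbf x_j)>s(\mathbf x_i)\}$ for some $i$. The first case is a constant strategy. The second is the strategy $f_j^\pm=g_\pm(\mathbf x_j)-g_\pm(\mathbf x_i)$. Each classifier thus contributes at most $B+1$ strategies.

*Union bound.* Since $B\le n$, $B$ is of order $d/\log^2n$, and $L$ is of order $\log n$, the exponent in Lemma 14 is at least $c_8d/\log^6n$. In the modified experiment,
$$\mathbb P\big(F\le1/(8L)\big)\le4L(B+1)\exp\big((c_7-c_8)\,d/\log^6n\big).$$
This is at most $1/4$ if $c_7=c_8/2$ and $c_6$ is large enough, which proves (5). Averaged over arcs and dictionaries, the expected error is at least $1/(64L)$, and some choice of them attains this bound. ∎
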